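# Causal Graphs and Why-not Provenance as Projections of Extended Causal Justifications: A Short Proof and Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Cabalar and Fandinno on Extended Causal Justifications (ECJ) is that this semantics for logic programs captures both Causal Graphs (CG) and Why-not Provenance (WnP). We give a short proof under the original finiteness assumptions: finitely many labels for CG, and a finite signature for WnP. The three translations involved are surjective homomorphisms, and one fixpoint lemma deals with all of them, without normal forms or induction over the stages of an operator. The CG half needs an amendment to the proviso of one axiom, and we show that it fails with the printed proviso. The WnP half holds with either proviso. We also refute the relation between WnP and CG that was stated as a byproduct, and prove it for those WnP justifications that come from enabled ECJ justifications.

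## 1 Introduction

Under both the stable model semantics (Gelfond and Lifschitz 1988) and the well-founded semantics (Van Gelder et al. 1991), an atom is true only if the rules of the program derive it. One way to record these derivations is to label the rules and replace truth values by algebraic expressions over the labels. *Why-not Provenance* (WnP) (Damásio et al. 2013) uses Boolean formulas, which tell which rules and facts must be present or absent. *Causal Graphs* (CG) (Cabalar et al. 2014) use sets of graphs, which keep the order of rule applications but retain no trace of default negation.

*Extended Causal Justifications* (ECJ), introduced by Cabalar and Fandinno (2017), henceforth CF, keep both kinds of information. Take their program $P_1$, where a drug $d$ causes paralysis $p$ unless there is an antidote $a$, and the antidote is given except on a holiday $h$:

$$r_1:\ p\leftarrow d,\ \mathit{not}\ a\qquad\qquad r_2:\ a\leftarrow \mathit{not}\ h\qquad\qquad d\qquad\qquad h$$

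Each fact is labelled by its own name. ECJ assigns to $p$ the value

$$({\sim}{\sim}h*d)\cdot r_1\ +\ ({\sim}r_2*d)\cdot r_1. \tag{1}$$

Replacing ${\sim}{\sim}h$ by $1$ and ${\sim}r_2$ by $0$ gives the CG value $d\cdot r_1$. Reading (1) as a Boolean formula gives $(h\wedge d\wedge r_1)\vee(\neg r_2\wedge d\wedge r_1)$, the provenance of $p$ when no new facts may be added. The main result of CF, their Theorems 5–9, says that these translations work in general.

The original proof treats three translations separately. It uses disjunctive normal forms, join-irreducible values, five inductions over the stages of the direct consequence operator, and three more over the stages of the alternating fixpoint. We replace this machinery by one observation. When a surjective homomorphism of complete lattices commutes with two monotone operators, the preimage of a fixpoint is itself a complete lattice, and so it contains a fixpoint. Comparing semantics through homomorphisms is a known method (Green et al. 2007; Bogaerts and Van den Broeck 2015), discussed in Section 5. We take definitions from CF but use none of their results.

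Two statements of CF need correction.

* With the printed proviso of one axiom, '$\cdot$' becomes commutative on labels and the CG half of the result fails. We amend that proviso and prove their Theorems 5 and 6, for finitely many labels. We prove their Theorems 7–9, for finite signatures, under both the printed and the amended proviso.
* Their byproduct relating WnP to CG (Theorem 10) is false as stated. We give a counterexample and prove a restricted version.

Section 2 recalls ECJ and states the general transfer theorem. Sections 3 and 4 apply it to CG and WnP, and Section 5 discusses related work. All proofs are in the Appendix.

## 2 Extended Causal Justifications and their projections

A *signature* consists of a set $At$ of atoms and a set $Lb$ of labels. **Throughout, $Lb$ is finite.** In Section 4, where $At$ is finite too, we also use the set $N=\{not(A)\mid A\in At\}$ of fresh symbols, called *markers*. Let $X$ be $Lb$ or $Lb\cup N$. *Terms* over $X$ are given by

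$$t::=l\ \mid\ \textstyle\prod S\ \mid\ \sum S\ \mid\ t_1\cdot t_2\ \mid\ {\sim}t_1$$

where $l\in X$ and $S$ is a set of terms. Finite products and sums are written with $*$ and $+$, and the empty ones are $1$ and $0$. The operation '$\cdot$' is called *application* and binds more tightly than $*$. A term is *sum-free* if it contains no $\sum$, and *elementary* if it has the form $l$, ${\sim}l$ or ${\sim}{\sim}l$.

**Definition 1 (Values).** $\mathbf V_X$ is the algebra of terms modulo the axioms of a completely distributive complete lattice, with meet $\prod$ and join $\sum$, and the axioms below. Here $t,u,w$ are arbitrary, $c,d,e$ are sum-free and $x$ is elementary.

* **(A1)** Application is associative, has identity $1$ and annihilator $0$, distributes on both sides over arbitrary sums, and satisfies $u\cdot t\cdot w\le t$.
* **(A2)** $t*{\sim}t=0$, $\ {\sim}{\sim}{\sim}t={\sim}t$, $\ {\sim}t+{\sim}{\sim}t=1$, $\ {\sim}(t+u)={\sim}t*{\sim}u$, and ${\sim}(t\cdot u)={\sim}(t*u)={\sim}t+{\sim}u$.
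* **(A3)** $x\cdot x=x$, $\ c\cdot(d*e)=c\cdot d*c\cdot e$ and $(c*d)\cdot e=c\cdot e*d\cdot e$, the last two also for infinite products.
* **(A4)** $c\cdot d\cdot e=c\cdot d*d\cdot e$, *provided that some label of $Lb$ occurs in $d$ outside the scope of* ${\sim}$. □

Note that ${\sim}1=1*{\sim}1=0$ and ${\sim}0={\sim}1+{\sim}{\sim}1=1$.

These are the axioms of CF, except that they print the proviso of (A4) as "$d\neq1$". The two provisos agree on negation-free terms over $Lb$, for which the axiom was first formulated. Once negation is present, the printed one admits too many instances.

**Proposition 1.** *If (A4) is assumed for all sum-free $d\ne1$, then $c\cdot e=c*e$ for all sum-free $c$ and $e$.* □

For example, in the program with the fact $d$ and the rule $(r:p\leftarrow d)$, the value $d\cdot r$ of $p$ would equal $r\cdot d$. The term $r\cdot d$ would then justify $p$, although its graph points the wrong way and is not a CG justification of $p$. This contradicts Theorem 6 of CF, so some amendment is necessary. We use Definition 1 unless we say otherwise.

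ECJ, CG and WnP build their models in the same way, so we give the construction only once. A *value algebra* is a complete lattice $K$ with a monotone binary operation '$\cdot$' and an antimonotone unary operation ${\sim}$. By (A1) and (A2), $\mathbf V_X$ is a value algebra.

**Definition 2 (Program).** A *$K$-program* is a possibly infinite set of rules

$$r:\ H\leftarrow B_1,\dots,B_m,\ \mathit{not}\ C_1,\dots,\mathit{not}\ C_n \tag{2}$$

where $r\in K$, $H\in At$, and each $B_i$ and $C_j$ is an atom or a constant from $K$. A *labelled program* is a $\mathbf V_{Lb}$-program in which every $r$ is a label or $1$. □

An *interpretation* is a map $I:At\to K$, extended to constants by $I(k)=k$. Interpretations form a complete lattice under the pointwise order. Define

$$T_{P,I}(J)(H)=\sum\ \big(J(B_1)*\dots*J(B_m)*{\sim}I(C_1)*\dots*{\sim}I(C_n)\big)\cdot r, \tag{3}$$

where the sum ranges over the rules (2) of $P$ with head $H$. The *models of the reduct* $P^I$ are the $J$ with $T_{P,I}(J)\le J$.

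By the Knaster–Tarski theorem (Tarski 1955), a monotone operator $f$ on a complete lattice has a least fixpoint $\mathrm{lfp}(f)$, which is also the least $x$ with $f(x)\le x$. Hence $P^I$ has the least model $\Gamma_P(I)=\mathrm{lfp}(T_{P,I})$. If $I\le I'$, every model of $P^I$ is a model of $P^{I'}$. So $\Gamma_P$ is antimonotone and $\Gamma_P^2$ is monotone.

**Definition 3 (Well-founded model).** Let $\mathbb L_P=\mathrm{lfp}(\Gamma_P^2)$ and $\mathbb U_P=\Gamma_P(\mathbb L_P)$. The *q-literals* $A$, $\mathit{not}\ A$ and $\mathit{undef}\ A$ receive the values

$$\mathbb W_P(A)=\mathbb L_P(A),\qquad \mathbb W_P(\mathit{not}\ A)={\sim}\mathbb U_P(A),\qquad \mathbb W_P(\mathit{undef}\ A)={\sim}\mathbb L_P(A)*{\sim}{\sim}\mathbb U_P(A).\quad\square$$

For $K=\mathbf V_X$ this is the ECJ semantics. A *justification* of a q-literal $L$ is then a term $E\le\mathbb W_P(L)$ built from elementary terms by products and applications. It is *enabled* if it is built in this way from terms $l$ and ${\sim}{\sim}l$ only. In (1), the first addend is enabled and the second is not.

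**Definition 4 (Projection).** A *projection* is a surjection $\varphi:K\to K'$ between value algebras that preserves arbitrary sums, arbitrary products, '$\cdot$' and ${\sim}$. It acts pointwise on interpretations. The $K'$-program $\varphi(P)$ is obtained by applying $\varphi$ to every rule label $r$ and every constant of $P$. □

**Theorem 1 (Transfer).** *Let $\varphi:K\to K'$ be a projection and $P$ a $K$-program. Then:*

1. *$\varphi(\Gamma_P(I))=\Gamma_{\varphi(P)}(\varphi(I))$ for every interpretation $I$;*
2. *$\varphi$ maps the fixpoints of $\Gamma_P^2$ onto the fixpoints of $\Gamma^2_{\varphi(P)}$;*
3. *$\varphi(\mathbb W_P(L))=\mathbb W_{\varphi(P)}(L)$ for every q-literal $L$.* □

We obtain projections by *evaluation*. An assignment $X\to K$ extends recursively to all terms. If the two sides of every axiom evaluate to the same element, this gives a map $\mathbf V_X\to K$ that preserves all operations by construction. It is a projection when the assigned elements generate $K$.

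For instance, let $K$ be a finite Boolean algebra, with '$\cdot$' as meet and ${\sim}$ as complement. Then all the axioms are Boolean identities and need no proviso. In particular, assigning $1$ to every label gives a projection $\tau:\mathbf V_{Lb}\to\{0,1\}$, and $\tau(P)$ is the ordinary program underlying $P$. This already yields Theorem 2 of CF, which the later sections do not need.

**Theorem 2.** *Let $P$ be a labelled program, with $Lb$ finite. A q-literal holds in the standard well-founded model of $\tau(P)$ iff it has an enabled justification with respect to $P$.* □

## 3 Relation to Causal Graph Justifications

A *causal graph* is a reflexive and transitive directed graph whose vertices are some of the labels. We put $G\le G'$ when $G\supseteq G'$. The graph $G\cdot G'$ is obtained from $G\cup G'$ by adding all edges from vertices of $G$ to vertices of $G'$ and closing transitively.

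The *CG values* are the down-sets of causal graphs. They form a finite distributive lattice $\mathbf C_{Lb}$ under union and intersection. Writing ${\downarrow}$ for downward closure, application is $U\cdot U'={\downarrow}\{G\cdot G'\mid G\in U,\ G'\in U'\}$, and a label $l$ denotes ${\downarrow}G_l$, where $G_l$ is the graph with the single vertex $l$. We use two basic facts about this algebra (Cabalar et al. 2014, Sections 2 and 3).

* **(F1)** $\mathbf C_{Lb}$ satisfies (A1), and all negation-free instances of (A3) and (A4).
* **(F2)** The sum-free, negation-free terms denote exactly the values ${\downarrow}G$. The vertices of $G$ are the labels that occur in the term.

We make $\mathbf C_{Lb}$ a value algebra by putting ${\sim}0=1$ and ${\sim}U=0$ for $U\neq0$. Let $\lambda^c$ be evaluation in $\mathbf C_{Lb}$, so that

$$\lambda^c(l)=l,\qquad\lambda^c({\sim}l)=0,\qquad\lambda^c({\sim}{\sim}l)=1 .$$

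**Proposition 2.** *$\lambda^c:\mathbf V_{Lb}\to\mathbf C_{Lb}$ is well defined and is a projection.* □

CF define $\lambda^c$ by making these substitutions in a normal form of the given term. By Proposition 2 any representative gives the same result, so the two definitions agree.

Now read (3) in $\mathbf C_{Lb}$. A rule contributes $0$ if $I(C_j)\ne0$ for some $j$, and otherwise it loses its negative literals. This is the reduct of Cabalar et al. (2014). Their *CG stable models* of $P$ are therefore, by definition, the fixpoints of $\tilde\Gamma_P=\Gamma_{\lambda^c(P)}$. A graph $G$ is a *CG justification* of $A$ in such a model $\tilde I$ when $G\in\tilde I(A)$.

**Theorem 3 (Theorems 5 and 6 of CF, with the amended proviso).** *Let $P$ be a labelled program, with $Lb$ finite.*

1. *$\tilde I$ is a CG stable model of $P$ iff $\tilde I=\lambda^c(I)=\lambda^c(\Gamma_P(I))$ for some fixpoint $I$ of $\Gamma^2_P$.*
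2. *If $E$ is an enabled justification of an atom $A$, then $\lambda^c(E)={\downarrow}G$ for a causal graph $G$, and $G$ is a CG justification of $A$ in every CG stable model of $P$.* □

In $P_1$, the enabled justification $({\sim}{\sim}h*d)\cdot r_1$ of $p$ yields the graph with an edge from $d$ to $r_1$.

## 4 Relation to Why-not Provenance

In this section $At$ is also finite. Let $\mathbf B_X$ be the free Boolean algebra on $X$, and let $\lambda^p:\mathbf V_X\to\mathbf B_X$ be the evaluation that sends each symbol to itself. As seen in Section 2, it is a projection under either proviso.

Given a labelled program $P$, let $\mathfrak P$ be the $\mathbf V_{Lb\cup N}$-program that adds to $P$ the fact $({\sim}not(A):A)$ for each atom $A$ that is not a fact of $P$. The Boolean program $\lambda^p(\mathfrak P)$ is the *why-not program* of $P$.

We recall the provenance of Damásio et al. (2013) in the formulation of CF. Let $\mathfrak G=\Gamma_{\lambda^p(\mathfrak P)}$ be the least-model operator of the why-not program, and let $\mathfrak T=\mathrm{lfp}(\mathfrak G^2)$. Then

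$$Why_P(A)=\mathfrak T(A),\qquad Why_P(\mathit{not}\ A)=\neg\mathfrak G(\mathfrak T)(A),\qquad Why_P(\mathit{undef}\ A)=\neg\mathfrak T(A)\wedge\mathfrak G(\mathfrak T)(A).$$

Double negation cancels in $\mathbf B_X$, so this definition says that $Why_P=\mathbb W_{\lambda^p(\mathfrak P)}$.

Finally, let $\varrho$ replace every marker by $1$, both in terms and in Boolean formulas. It deletes the *hypothetical* justifications, those with a factor ${\sim}not(A)$ or $\neg not(A)$, and erases the markers from the others. As with $\lambda^c$, CF make this substitution in a normal form, and the next proposition makes the choice of representative irrelevant.

**Proposition 3.** *Under either proviso, $\varrho:\mathbf V_{Lb\cup N}\to\mathbf V_{Lb}$ is well defined and is a projection.* □

**Theorem 4 (Theorems 7, 8 and 9 of CF).** *Let $P$ be a labelled program over a finite signature and $L$ a q-literal. Under either proviso:*

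1. $\lambda^p(\mathbb W_{\mathfrak P}(L))=Why_P(L)$;
2. $\varrho(\mathbb W_{\mathfrak P}(L))=\mathbb W_P(L)$;
3. $\lambda^p(\mathbb W_P(L))=\varrho(Why_P(L))$. □

For $P_1$ we get

$$\mathbb W_{\mathfrak P}(p)=\big(d*({\sim}{\sim}h+{\sim}r_2)*{\sim}{\sim}not(a)\big)\cdot r_1\ +\ {\sim}not(p),$$

and $\varrho$ takes this value to (1).

We turn to the direct relation between WnP and CG. The Boolean reading of a CG value $U$ is

$$\mathit{flat}(U)=\bigvee_{G\in U}\ \bigwedge\{l\mid l\text{ is a vertex of }G\}.$$

Theorem 10 of CF asserts that, if $D\le Why_P(A)$ and $D$ is a conjunction of unnegated labels and markers, then $\varrho(D)\le\mathit{flat}(\tilde I(A))$ for every CG stable model $\tilde I$. This is false.

**Example 1.** Let $P_2$ be the program

$$r_1:\ a\leftarrow b\qquad\qquad r_2:\ a\leftarrow\mathit{not}\ b\qquad\qquad b$$

Then $Why_{P_2}(a)=(b\wedge r_1)\vee(\neg b\wedge r_2)\vee\neg not(a)$, and $D=r_1\wedge r_2$ is a prime implicant of this formula. The only CG stable model has $\tilde I(a)=b\cdot r_1$. But $\varrho(D)=r_1\wedge r_2\not\le b\wedge r_1$. □

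Here $D$ arises from a case distinction on $b$ and corresponds to no single derivation. The assertion does hold for conjunctions that come from enabled ECJ justifications.

**Theorem 5.** *Assume the amended proviso. Let $P$ be a labelled program over a finite signature, $E$ an enabled justification of an atom $A$ with respect to $\mathfrak P$, and $D=\lambda^p(E)$. Then $D\le Why_P(A)$, and $\varrho(D)\le\mathit{flat}(\tilde I(A))$ for every CG stable model $\tilde I$ of $P$.* □

## 5 Conclusions and other related work

Once the proviso of (A4) is amended, the comparison of ECJ with CG and WnP follows from the fact that $\lambda^c$, $\lambda^p$ and $\varrho$ are projections. The semantics, these three maps and the statements of Theorems 2–4 are due to CF. Our contribution is the shorter proof, the verification that the maps are well defined, and the two corrections.

The method has several antecedents. That provenance commutes with homomorphisms is a basic principle of Green et al. (2007), whose framework Dannert et al. (2019) extended to fixpoint logic with negation. Cabalar et al. (2014, Theorem 4) relate label substitutions to least models of positive causal programs.

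The closest result is Theorem 3.4 of Bogaerts and Van den Broeck (2015): a surjective morphism of complete lattices that is respected by an approximating operator preserves its well-founded fixpoint. They obtain it through transfinite well-founded inductions and apply it to Boolean-valued programs. Theorem 1(3) is that principle in the present setting. Theorem 3 also needs to lift fixpoints other than the least one, and Lemma 1 below gives both facts at once. The least-fixpoint part of that lemma is a form of the classical transfer lemma (Cousot and Cousot 1979; Apt and Plotkin 1986), and we claim no novelty for the lemma itself.

Fandinno and Schulz (2019) survey ECJ, CG, WnP and other approaches to explanation. A recent treatment of provenance for Datalog with negation, based on justification theory, is given by Bogaerts et al. (2026).

## Appendix A. Proofs of Theorems

Sections A.1–A.3 prove the main result. Section A.4 treats the printed proviso, and Sections A.5 and A.6 prove the two additional theorems.

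### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\varphi:M\to M'$ be a surjection between complete lattices that preserves arbitrary sums and products. Let $f$ and $g$ be monotone operators on $M$ and $M'$ with $\varphi\circ f=g\circ\varphi$. Then $\varphi$ maps the fixpoints of $f$ onto those of $g$, and $\varphi(\mathrm{lfp}(f))=\mathrm{lfp}(g)$.*

*Proof.* If $f(x)=x$, then $g(\varphi(x))=\varphi(f(x))=\varphi(x)$.

Conversely, let $g(y)=y$ and $F=\varphi^{-1}(y)$. Since $F$ is nonempty, $\varphi(\prod F)=y=\varphi(\sum F)$. As $\varphi$ is monotone, $F$ is the whole interval between $\prod F$ and $\sum F$, and hence a complete lattice. For $x\in F$ we have $\varphi(f(x))=g(y)=y$, so $f$ maps $F$ into itself. By the Knaster–Tarski theorem, $f$ has a fixpoint in $F$.

Thus $\varphi$ is a monotone surjection between the two sets of fixpoints, so it takes the least element to the least element. □

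**Proof of Theorem 1.** On interpretations, $\varphi$ is again surjective and preserves arbitrary sums and products. Applying it to (3) gives

$$\varphi\circ T_{P,I}=T_{\varphi(P),\varphi(I)}\circ\varphi ,$$

so part 1 follows from Lemma 1. Hence $\varphi\circ\Gamma_P^2=\Gamma^2_{\varphi(P)}\circ\varphi$. A second use of Lemma 1 gives part 2 and $\varphi(\mathbb L_P)=\mathbb L_{\varphi(P)}$. By part 1 we also have $\varphi(\mathbb U_P)=\mathbb U_{\varphi(P)}$. Part 3 follows because $\varphi$ preserves ${\sim}$ and $*$. □

### A.2 Proofs of Proposition 2 and Theorem 3

**Proof of Proposition 2.** Every CG value is a sum of values ${\downarrow}G$, so evaluation is surjective by (F2). It remains to check that it respects the axioms. The lattice axioms hold because $\mathbf C_{Lb}$ is finite and distributive, and (A1) holds by (F1).

Every nonzero CG value contains the complete graph on $Lb$. So each of $U*U'$ and $U\cdot U'$ is nonzero iff both $U$ and $U'$ are, while $U+U'$ is nonzero iff at least one of them is. Each equation of (A2) now follows by distinguishing whether $t$ and $u$ evaluate to $0$.

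An elementary term evaluates to a label, $0$ or $1$, and each of these satisfies $x\cdot x=x$ by (F1).

Consider any other instance of (A3) or (A4). Each of its maximal subterms of the form ${\sim}t$ evaluates to $0$ or $1$. If one of them evaluates to $0$, then so do both sides, because it occurs on both sides under products and applications only. Otherwise, replace them all by $1$. This leaves a negation-free instance of the same axiom: in the case of (A4), the amended proviso ensures that $d$ still contains a label. That instance holds by (F1). □

**Proof of Theorem 3.** We apply Theorem 1 to $\lambda^c$. Its first part gives $\lambda^c(\Gamma_P(I))=\tilde\Gamma_P(\lambda^c(I))$ for every $I$.

1. If $\tilde I=\lambda^c(I)=\lambda^c(\Gamma_P(I))$, this identity gives $\tilde I=\tilde\Gamma_P(\tilde I)$. Conversely, a fixpoint $\tilde I$ of $\tilde\Gamma_P$ is also a fixpoint of $\tilde\Gamma_P^2$. By Theorem 1(2), $\tilde I=\lambda^c(I)$ for some fixpoint $I$ of $\Gamma^2_P$. Then $\lambda^c(\Gamma_P(I))=\tilde\Gamma_P(\tilde I)=\tilde I$.

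2. Replacing each ${\sim}{\sim}l$ in $E$ by $1$ leaves a sum-free, negation-free term, so $\lambda^c(E)={\downarrow}G$ by (F2). Given a CG stable model $\tilde I$, take $I$ as in part 1. Then $E\le\mathbb L_P(A)\le I(A)$, and applying $\lambda^c$ gives ${\downarrow}G\subseteq\tilde I(A)$. □

### A.3 Proofs of Proposition 3 and Theorem 4

**Proof of Proposition 3** (amended proviso; see A.4 for the printed one). The lattice axioms, (A1) and (A2) hold for all elements of $\mathbf V_{Lb}$. Replacing markers by $1$ keeps sum-free terms sum-free and leaves the labels of $Lb$ in place. So it turns an instance of (A3) or (A4) into another instance. The only exception is $x\cdot x=x$ with $x$ built on a marker, which evaluates to $0\cdot0=0$ or $1\cdot1=1$. Finally, $\varrho$ is surjective because it fixes every term over $Lb$. □

**Proof of Theorem 4.**

1. By Theorem 1(3), $\lambda^p(\mathbb W_{\mathfrak P}(L))=\mathbb W_{\lambda^p(\mathfrak P)}(L)=Why_P(L)$.

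2. By Theorem 1(3), $\varrho(\mathbb W_{\mathfrak P}(L))=\mathbb W_{\varrho(\mathfrak P)}(L)$. The program $\varrho(\mathfrak P)$ consists of $P$ and some facts labelled ${\sim}1=0$. These facts contribute $0$ to (3), so $\mathbb W_{\varrho(\mathfrak P)}=\mathbb W_P$.

3. The maps $\lambda^p\circ\varrho$ and $\varrho\circ\lambda^p$ preserve all operations and agree on labels and markers, so they are equal. Apply both to $\mathbb W_{\mathfrak P}(L)$ and use parts 1 and 2. □

### A.4 Proof of Proposition 1, and of Proposition 3 under the printed proviso

**Proof of Proposition 1.** If $X$ is empty, every term equals $0$ or $1$ and the claim is immediate. Otherwise fix $l\in X$, let $b$ be one of ${\sim}l$ and ${\sim}{\sim}l$, and let $b'$ be the other. Then $b+b'=1$ and $b*b'=0$. Also $b\ne1$, since $\lambda^p(b)\neq1$.

By (A1), $t\cdot u=t\cdot b\cdot u+t\cdot b'\cdot u$, where the first addend is below $b$ and the second is below $b'$. Taking the product with $b$ gives

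$$b*(t\cdot u)=t\cdot b\cdot u .$$

In particular, $c\cdot b=b*c$ and $b\cdot e=b*e$. Now (A4) with $d=b$ yields

$$b*(c\cdot e)=c\cdot b\cdot e=(c\cdot b)*(b\cdot e)=b*c*e .$$

Adding these equations for the two choices of $b$ gives $c\cdot e=c*e$. □

**Proof of Proposition 3** (printed proviso). Only (A4) needs a new argument. Its image under $\varrho$ has the form $c\cdot d\cdot e=c\cdot d*d\cdot e$, with $c,d,e$ sum-free terms over $Lb$. If $d\ne1$, this is again an axiom. If $d=1$, it reads $c\cdot e=c*e$, which holds by Proposition 1. □

### A.5 Proof of Theorem 2

Over $\{0,1\}$, Definition 3 is the alternating fixpoint characterisation of the standard well-founded model (Van Gelder 1993). By Theorem 1(3), $L$ holds in that model iff $\tau(\mathbb W_P(L))=1$. Every enabled justification $E$ has $\tau(E)=1$, which proves one direction.

For the other, let $t^\circ$ be the result of erasing every ${\sim}$ from a term $t$ and turning every sum into a product. We show by induction on $t$ that

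$$\tau(t)=1\ \text{ implies }\ t^\circ\le t,\qquad\qquad\tau(t)=0\ \text{ implies }\ t^\circ*t=0 .$$

* *Labels.* Here $\tau(l)=1$ and $l^\circ=l$.
* *Sums.* If $\tau(t)=1$, some addend $s$ has $\tau(s)=1$, and $t^\circ\le s^\circ\le s\le t$. If $\tau(t)=0$, then $t^\circ*s\le s^\circ*s=0$ for every addend $s$, and distributivity gives $t^\circ*t=0$.
* *Products and applications.* If $\tau(t)=1$, then $s^\circ\le s$ for every factor $s$, and monotonicity gives $t^\circ\le t$. If $\tau(t)=0$, some factor $s$ has $\tau(s)=0$. Since $t\le s$ and $t^\circ\le s^\circ$, we get $t^\circ*t=0$.
* *Negations.* Let $t={\sim}s$, so that $t^\circ=s^\circ$. If $\tau(t)=0$, then $s^\circ*{\sim}s\le s*{\sim}s=0$. If $\tau(t)=1$, then $s^\circ*s=0$, so ${\sim}(s^\circ)+{\sim}s={\sim}0=1$. Taking the product with $s^\circ$ gives $s^\circ\le{\sim}s$.

If $L$ holds and $t$ is a term for $\mathbb W_P(L)$, then $t^\circ$ is an enabled justification of $L$. □

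### A.6 Proof of Theorem 5

Since $E\le\mathbb W_{\mathfrak P}(A)$, Theorem 4 gives $D\le Why_P(A)$ and $\varrho(E)\le\mathbb W_P(A)$. After simplifying ${\sim}{\sim}1$ to $1$, the term $\varrho(E)$ is therefore an enabled justification of $A$ with respect to $P$. By Theorem 3(2), its graph $G$ belongs to $\tilde I(A)$.

By (F2), every vertex of $G$ occurs in $E$, while $\varrho(D)$ is the conjunction of all the labels of $Lb$ that occur in $E$. Hence

$$\varrho(D)\ \le\ \bigwedge\{l\mid l\text{ is a vertex of }G\}\ \le\ \mathit{flat}(\tilde I(A)).\qquad\square$$
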